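\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Short Regret Analysis of Thompson Sampling\\ for the Semiparametric Reward Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a semiparametric contextual multi-armed bandit (MAB), the mean reward is a linear function of the context plus an arbitrary bounded baseline shared by all arms. Kim and Paik (2019) gave a Thompson sampling algorithm for this model and proved a high-probability regret bound of order $\tilde O(d^{3/2}\sqrt T)$. This paper gives a short proof of their theorem, for the same algorithm and under the same assumptions. The proof rests on two observations. Each update of the estimator is an average over pairs of arms, so one symmetry argument controls the whole estimation error. The centered sampled value of the chosen arm is nonnegative, so Markov's inequality bounds the expected regret directly. The resulting bound has explicit constants and is smaller in order than the original by at least a factor $\sqrt{\log(Td)}$.
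\end{abstract}

\noindent\textbf{Keywords:} Contextual multi-armed bandit $\cdot$ Thompson sampling $\cdot$ Semiparametric model $\cdot$ Symmetrization

\section{Introduction}\label{s1}

In the multi-armed bandit (MAB) problem \citep{Robbins}, a learner repeatedly picks one of several arms and sees only the reward of that arm. In the contextual version, each arm comes with a vector of covariates. A news site, for example, selects an article using features of the article and the visitor, and is rewarded by a click. A visitor's general willingness to click varies for reasons that the features do not record. The semiparametric reward model \citep{Greenewald,Krishnamurthy} allows for this by adding an unknown, time-varying intercept to a linear model.

\citet{KimPaik} adapted Thompson sampling (TS) to this model and showed that the intercept does not change the order of the regret bound. Their proof has two parts. The first splits the estimation error into three martingales and gives each its own self-normalized bound. The second follows \citet{Agrawal}: it confines the sampled parameter to a high-probability region, sorts the arms into saturated and unsaturated ones, and compares the probabilities of playing the two kinds.

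In this paper, we replace both parts by direct calculations that exploit the centering of the contexts. Our contributions are as follows.
\begin{itemize}
\item We write the update of the estimator as an average over pairs of arms. Exchanging the two arms of a pair gives a single supermartingale for the entire estimation error.
\item We bound the expected regret of a round by seven times the mean of the centered sampled value. This needs neither a classification of the arms nor a high-probability region for the sample.
\item We obtain Theorem 4.1 of \citet{KimPaik} with fewer logarithmic factors. Beyond elementary facts, we quote only the inequalities of Ville and of Azuma and Hoeffding, which are stated in the Appendix.
\end{itemize}

\section{Preliminaries}\label{s2}

We first fix the setting and recall how TS is analyzed for linear rewards.

At time $t=1,\dots,T$, the learner sees contexts $b_1(t),\dots,b_N(t)\in\mathbb R^d$, which may depend on the past. It pulls an arm $a(t)$ and observes $r_{a(t)}(t)$. Let $\F_{t-1}$ be generated by the contexts, actions and observed rewards before time $t$, together with the contexts at time $t$. We write $\E_t$ and $\Prob_t$ for expectation and probability given $\F_{t-1}$, and $\|x\|_A=\sqrt{x^\top Ax}$. Let $\theta_i(t)=\E_t[r_i(t)]$, let $a^*(t)$ maximize $\theta_i(t)$ over $i$, and put
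\[
regret(t)=\theta_{a^*(t)}(t)-\theta_{a(t)}(t),\qquad R(T)=\sum_{t=1}^T regret(t).
\]

In the linear model, $\theta_i(t)=b_i(t)^\top\mu$. The TS algorithm \citep{Thompson} perturbs an estimate of $\mu$ at random and acts greedily on the result. Its analyses use the confidence ellipsoid and the log-determinant potential as in \citet{Abbasi}. The ellipsoid comes from the method of mixtures \citep{delaPena04}. We use both devices and derive the versions that we need.

\citet{Agrawal} proved the $\tilde O(d^{3/2}\sqrt T)$ bound from the fact that the sample is optimistic with constant probability. \citet{AbeilleLazaric} replaced their saturated arms by a convexity argument, and \citet{LeeOh} shortened this further using Markov's inequality. \citet{Abeille25} worked with the conditional expected regret and the conditional second moment of the action. \citet{Kitamura} obtained a short analysis for a modified algorithm, which takes the absolute value of the perturbation, and bounded that perturbation through its second moment. Constant-probability optimism, Markov's inequality, the passage to conditional expectations and the second-moment bound all reappear in Section \ref{s43}.

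\section{Semiparametric contextual MAB}\label{s3}

\subsection{Semiparametric additive reward model}

The assumptions are those of \citet{KimPaik}. For an unknown $\mu\in\mathbb R^d$ and an unknown $\F_{t-1}$-measurable baseline $\nu(t)$,
\begin{equation}\label{model}
\theta_i(t)=\nu(t)+b_i(t)^\top\mu,\qquad \|b_i(t)\|_2\le1,\quad \|\mu\|_2\le1,\quad |\nu(t)|\le1 .
\end{equation}
The errors $\eta_i(t)=r_i(t)-\theta_i(t)$ are conditionally $R$-sub-Gaussian:
\begin{equation}\label{noise}
\E_t\big[\exp(s\,\eta_i(t))\big]\le\exp(s^2R^2/2)\qquad\text{for all } s\in\mathbb R .
\end{equation}
By \eqref{model}, $|\theta_i(t)|\le2$ and $0\le regret(t)\le2$. In particular $R(1)\le 2$, and we take $T\ge2$ from now on.

\subsection{Related Work}

\citet{Greenewald} removed the baseline by randomizing between a base action and one other action, with probabilities kept away from $0$ and $1$. \citet{Krishnamurthy} regressed the rewards on centered contexts and obtained $\tilde O(d\sqrt T)$ regret by action elimination. For fixed contexts, \citet{KimKimOh} obtained $\tilde O(\sqrt{dT\log N})$ by experimental design. These results concern other algorithms. For the algorithm studied here, the analyses we know are the original one and its extension to networks of users by \citet{Choi}, which keeps the three martingales and the outline of \citet{Agrawal}.

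The idea closest to our treatment of the estimator is due to \citet{Kirschner}. Their learner selects two arms and plays one of them by a fair coin, so that twice the signed reward is a sub-Gaussian observation of the difference between the two means. We show that the estimator of \citet{KimPaik} is this construction averaged over a second arm that is never drawn. The probabilistic tools are classical. Symmetry is used for self-normalized sums by \citet{delaPena99}, and averaging over an independent copy by \citet{Panchenko}. Normalization by the sum of the observed and predictable variations appears in \citet{Bercu}.

\section{Proposed analysis}\label{s4}

\subsection{Algorithm and regret bound}

Algorithm \ref{alg} is the algorithm of \citet{KimPaik}, with their value of $v$.

\begin{algorithm}[ht]
\caption{Semiparametric TS \citep{KimPaik}}\label{alg}
\begin{algorithmic}
\State Given $\delta\in(0,1)$, let $v=(2R+6)\sqrt{6d\log(T/\delta)}$, $B(1)=I_d$ and $y(1)=0_d$.
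\For{$t=1,\dots,T$}
\State Let $\hat\mu(t)=B(t)^{-1}y(t)$ and $\tilde\mu(t)=\hat\mu(t)+vB(t)^{-1/2}\xi_t$, where $\xi_t\sim\mathcal N(0_d,I_d)$.
\State Play $a(t)=\operatorname{argmax}_i\, b_i(t)^\top\tilde\mu(t)$ and observe $r_{a(t)}(t)$.
\State Let $\pi_i(t)=\Prob_t(a(t)=i)$ and $\bar b(t)=\sum_i\pi_i(t)b_i(t)$.
\State Let $X_t=b_{a(t)}(t)-\bar b(t)$, \ $K_t=\E_t[X_tX_t^\top]$ \ and \ $G_t=X_tX_t^\top+K_t$.
\State Let $B(t+1)=B(t)+G_t$ and $y(t+1)=y(t)+2X_tr_{a(t)}(t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Ties are broken by any fixed rule. The vector $\xi_t$ is the learner's own randomness, drawn independently of $\F_{t-1}$ and the rewards at time $t$. Hence, as in the original analysis, $a(t)$ is independent of the errors $\eta_i(t)$ given $\F_{t-1}$. Note also that $\E_t[X_t]=0_d$.

\begin{thm}\label{main}
Assume \eqref{model} and \eqref{noise}, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm \ref{alg} satisfies
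\[
R(T)\le 7vd\sqrt{2T\log(1+4T/d)}+\sqrt{2T\log(2/\delta)} .
\]
\end{thm}

Since $\log(1+4T/d)\le4\log(1+T/d)$ and $d\log(1+T/d)\ge\log(1+T)\ge1$, this gives
\[
R(T)=O\Big((R+1)\,d^{3/2}\sqrt{T\log(T/\delta)\log(1+T/d)}\Big).
\]
It therefore implies Theorem 4.1 of \citet{KimPaik}, which treats $R$ as a constant and states the bound
\[
O\Big(d^{3/2}\sqrt T\sqrt{\log(Td)\log(T/\delta)}\,\big(\sqrt{\log(1+T/d)}+\sqrt{\log(1/\delta)}\big)\Big).
\]
The proof uses the following bound on the estimation error. Throughout, $\sigma=\sqrt{4R^2+16}$.

\begin{thm}\label{conf}
Assume \eqref{model} and \eqref{noise}, and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, for all $t\le T$,
\[
\|\hat\mu(t)-\mu\|_{B(t)}^2\le1+\sigma^2\big(\log\det B(t)+2\log(1/\alpha)\big).
\]
\end{thm}

\subsection{Proof of Theorem \ref{conf}}\label{s42}

Let $S_t=B(t)(\hat\mu(t)-\mu)=y(t)-B(t)\mu$. Its increment $S_{t+1}-S_t$ is $Z_t=2X_tr_{a(t)}(t)-G_t\mu$.

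\begin{lem}\label{pair}
For every $\lambda\in\mathbb R^d$, \ $\E_t\big[\exp\big(\lambda^\top Z_t/\sigma-\tfrac12\lambda^\top G_t\lambda\big)\big]\le1$.
\end{lem}

\begin{proof}
We omit the time index. Since $b_a-b_j=X-(b_j-\bar b)$ and $\sum_j\pi_j(b_j-\bar b)=0_d$,
\begin{equation}\label{pairs}
X=\sum_j\pi_j(b_a-b_j),\qquad G=\sum_j\pi_j(b_a-b_j)(b_a-b_j)^\top .
\end{equation}
Substituting $r_a=\theta_a+\eta_a$ and $(b_a-b_j)^\top\mu=\theta_a-\theta_j$, we get
\[
Z=\sum_j\pi_j(b_a-b_j)(2\eta_a+\theta_a+\theta_j).
\]
Put $u_{ij}=\lambda^\top(b_i-b_j)/\sigma$. The exponent in the lemma is then the average
\[
\sum_j\pi_j\Big\{\big(2u_{aj}\eta_a-2R^2u_{aj}^2\big)+\big(u_{aj}(\theta_a+\theta_j)-8u_{aj}^2\big)\Big\}.
\]
Move this average outside the exponential by Jensen's inequality, and condition on $a=i$. By \eqref{noise}, the first bracket contributes a factor with mean at most $1$. The expectation in the lemma is therefore at most
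\[
\sum_{i,j}\pi_i\pi_j\,e^{u_{ij}(\theta_i+\theta_j)}\,e^{-8u_{ij}^2}
=\sum_{i,j}\pi_i\pi_j\cosh\big(u_{ij}(\theta_i+\theta_j)\big)\,e^{-8u_{ij}^2}\le1 .
\]
The equality holds because exchanging $i$ and $j$ only reverses the sign of $u_{ij}$. The inequality follows from $\cosh z\le e^{z^2/2}$ and $|\theta_i+\theta_j|\le4$.
\end{proof}

Now integrate over $\lambda$. Completing the square gives
\[
M_t:=(2\pi)^{-d/2}\int_{\mathbb R^d}\exp\Big(\frac{\lambda^\top S_t}{\sigma}-\frac12\lambda^\top B(t)\lambda\Big)\,d\lambda
=\frac{\exp\big(\|\hat\mu(t)-\mu\|_{B(t)}^2/(2\sigma^2)\big)}{\sqrt{\det B(t)}} .
\]
The integrand is $\F_{t-1}$-measurable, and passing from $t$ to $t+1$ multiplies it by the exponential in Lemma \ref{pair}. By Tonelli's theorem, $\E_t[M_{t+1}]\le M_t$. Also $M_1\le e^{1/(2\sigma^2)}$. By Ville's inequality (Lemma \ref{ville}), with probability at least $1-\alpha$ we have $M_t\le e^{1/(2\sigma^2)}/\alpha$ for all $t\le T$. Taking logarithms proves the theorem. \qed

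\subsection{Proof of Theorem \ref{main}}\label{s43}

Let $\rho_t=\E_t[regret(t)]$ and $q_t=\E_t\big[\|X_t\|_{B(t)^{-1}}^2\big]=\tr(B(t)^{-1}K_t)$. The proof has three stages.

\begin{enumerate}[(a)]
\item \emph{The estimation error is at most $v$.} By \eqref{pairs}, $\tr G_t\le4$. The inequality of arithmetic and geometric means, applied to the eigenvalues of $B(t)$, gives
\begin{equation}\label{det}
\log\det B(t)\le d\log\big(1+4(t-1)/d\big).
\end{equation}
For $t\le T$ this is at most $3d\log T$, because $4T-3\le T^3$. Take $\alpha=\delta/2$ in Theorem \ref{conf} and recall that $T\ge2$ and $4\le\sigma\le2R+6$. With probability at least $1-\delta/2$, for all $t\le T$,
\begin{equation}\label{good}
\|\hat\mu(t)-\mu\|_{B(t)}^2\le1+5\sigma^2d\log(T/\delta)\le6\sigma^2d\log(T/\delta)\le v^2 .
\end{equation}

\item \emph{The regret of one round.} Condition on $\F_{t-1}$, which determines whether \eqref{good} holds at time $t$, and suppose that it does. Put $x=b_{a^*(t)}(t)-\bar b(t)$, so that $\rho_t=x^\top\mu$. Consider the centered sampled value
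\[
W=X_t^\top\tilde\mu(t)=\max_i\,\big(b_i(t)-\bar b(t)\big)^\top\tilde\mu(t).
\]
We have $W\ge0$, since $W$ is the largest of $N$ numbers whose average with weights $\pi_i(t)$ is zero. We also have $W\ge x^\top\tilde\mu(t)$. The variable $x^\top\tilde\mu(t)$ is Gaussian with standard deviation $s=v\|x\|_{B(t)^{-1}}\ge0$. Its mean $x^\top\hat\mu(t)$ is at least $\rho_t-s$, by \eqref{good} and the Cauchy--Schwarz inequality. Hence
\[
\Prob_t(W\ge\rho_t)\ge\Prob\big(\mathcal N(0,1)\ge1\big)>1/7 .
\]
Using in turn Markov's inequality, $\E_t[X_t^\top\hat\mu(t)]=0$, and the Cauchy--Schwarz inequality with $\E_t\|\xi_t\|_2^2=d$, we obtain
\begin{equation}\label{round}
\rho_t\le7\,\E_t[W]=7v\,\E_t\big[X_t^\top B(t)^{-1/2}\xi_t\big]\le7v\sqrt{d\,q_t}.
\end{equation}

\item \emph{Summation.} We have $B(t+1)\succeq B(t)+K_t$, and $\det(I_d+A)\ge1+\tr A$ for positive semi-definite $A$. Thus
\[
\frac{\det B(t+1)}{\det B(t)}\ge\det\big(I_d+B(t)^{-1/2}K_tB(t)^{-1/2}\big)\ge1+q_t\ge e^{q_t/2},
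\]
where the last step uses $0\le q_t\le\tr K_t\le\E_t\|b_{a(t)}(t)\|_2^2\le1$. Multiplying over $t$ and using \eqref{det} gives $\sum_{t=1}^Tq_t\le2d\log(1+4T/d)$ on every sample path. So on the event of stage (a), \eqref{round} and the Cauchy--Schwarz inequality yield
\[
\sum_{t=1}^T\rho_t\le7v\Big(dT\sum_{t=1}^Tq_t\Big)^{1/2}\le7vd\sqrt{2T\log(1+4T/d)} .
\]
Finally, $regret(t)$ is $\F_t$-measurable and lies in $[0,2]$. By Lemma \ref{azuma}, with probability at least $1-\delta/2$,
\[
R(T)\le\sum_{t=1}^T\rho_t+\sqrt{2T\log(2/\delta)} .
\]
The last two displays hold together with probability at least $1-\delta$. \qed
\end{enumerate}

\section{Comparison with existing proofs}\label{s5}

\paragraph{The estimator.} \citet{KimPaik} and \citet{Choi} bound separately the martingales produced by the noise, by the baseline and by $(X_tX_t^\top-K_t)\mu$. This relies on quoted exponential inequalities and, for the third martingale, on a further calculation with squares of matrices. Lemma \ref{pair} treats the sum of the three at once, from first principles. It does not need $\|X_t\|_2\le1$, which the original calculation uses although \eqref{model} guarantees only $\|X_t\|_2\le2$.

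The original confidence bound is also recovered. With $\alpha=\delta/t^2$, Theorem \ref{conf} and \eqref{det} give
\[
\|\hat\mu(t)-\mu\|_{B(t)}\le1+\sigma\sqrt{\max(d,2)\log(2t^3/\delta)}
\]
with probability at least $1-\delta/t^2$. By the Cauchy--Schwarz inequality, this implies Theorem 4.2 of \citet{KimPaik}, with a smaller radius when $d\ge2$ and up to a factor $\sqrt2$ when $d=1$.

\paragraph{The regret.} One could instead try to adapt the short proofs for linear rewards, but they contain steps that Section \ref{s43} does without. The arguments of \citet{AbeilleLazaric} and \citet{LeeOh} need an event on which the sample is close to $\mu$, and a lower bound on the probability that this event and optimism occur together. They then account separately for the pessimism of the sample and for the estimation error at the chosen arm. The argument of \citet{Kitamura} needs no such event. However, it changes the algorithm, still bounds the estimation error at the chosen arm, and uses two concentration inequalities to pass from conditional to realized quantities.

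Centering at $\bar b(t)$ removes these steps. The variable $W$ is nonnegative for every sample, so nothing has to be truncated. The centered optimal value $x^\top\mu$ is itself the expected regret, so nothing has to be decomposed. The estimate $\hat\mu(t)$ cancels from $\E_t[W]$ exactly. What remains is controlled by $K_t$, which the algorithm already adds to $B(t)$, so the sum of the $q_t$ is bounded without any concentration inequality.

\section{Concluding remarks}\label{s6}

The regret bound of \citet{KimPaik} follows from the pairwise identity \eqref{pairs} and the nonnegativity of the centered sampled value, together with standard tools. To our knowledge, neither observation has been used to analyze this algorithm before. The identity also explains the form of the estimator. The factor $2$ in $y(t)$ and the term $K_t$ in $B(t)$ are what ridge regression produces when $2r_{a(t)}(t)$ is regressed on the differences $b_{a(t)}(t)-b_j(t)$ with weights $\pi_j(t)$.

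\section*{Appendix}
\appendix

\section{Preliminaries}

\begin{lem}[\citealp{Ville}]\label{ville}
If $M_1,\dots,M_T$ is a nonnegative supermartingale and $c>0$, then
\[
\Prob\Big(\max_{t\le T}M_t\ge c\Big)\le\frac{\E[M_1]}{c}.
\]
\end{lem}

\begin{lem}[\citealp{Hoeffding,Azuma}]\label{azuma}
Let $\{\F_t\}_{t=0}^T$ be a filtration, and let $Y_t\in[0,c]$ be $\F_t$-measurable for $t=1,\dots,T$. Then for every $z>0$,
\[
\Prob\Big(\sum_{t=1}^T\big(Y_t-\E[Y_t\mid\F_{t-1}]\big)\ge z\Big)\le\exp\Big(-\frac{2z^2}{Tc^2}\Big).
\]
\end{lem}

\end{document}
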